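# Tight Query Upper and Lower Bounds for Nash Equilibria in Two-Player Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order methods access an $m\times n$ zero-sum game by multiplying its payoff matrix by vectors. The number of such queries needed to find an $\varepsilon$-approximate Nash equilibrium is known to be $\varepsilon^{-2/3}$ up to polylogarithmic factors in $m$, $n$, and $1/\varepsilon$. These factors contain the entire dependence on the size of the game, and this paper determines them for deterministic algorithms. For $m\le n$, we first give an algorithm that uses $O((\log m)^{1/3}(\log n)^{2/3}\varepsilon^{-2/3})$ queries. It takes entropic proximal steps on an enlarged domain in which each strategy carries an upper envelope. We then prove that, for $m^{-1/3}\le\varepsilon\le\varepsilon_0$ with an absolute constant $\varepsilon_0$, the smaller of this bound and the classical $O(\varepsilon^{-2}\log m)$ is optimal up to an absolute constant. In particular, the complexity of $n\times n$ games is $\Theta(\varepsilon^{-2/3}\log n)$. The lower bound also holds for estimating the value of the game, and for algorithms that make polynomially many queries in parallel. Finally, we obtain optimal dynamic regret $O(\sqrt{\log m\log n})$, independent of the horizon, for players who share their feedback.

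## 1 Introduction

Solving a two-player zero-sum game is a basic step in boosting, linear programming, and learning by self-play. Scalable methods for this task use the payoff matrix $A\in[-1,1]^{m\times n}$ only through *first-order queries*: they choose strategies $(x,y)$ and observe $(Ay,A^\top x)$. One query corresponds to one round of play with full-information feedback. The number of queries therefore measures how long an unknown game must be played before an equilibrium can be identified.

Let $m\le n$. Running Hedge against best responses finds an $\varepsilon$-approximate Nash equilibrium with $O(\varepsilon^{-2}\log m)$ queries (Freund and Schapire, 1999). Smoothing, mirror prox, and optimistic Hedge with suitable learning rates need $O(\varepsilon^{-1}\sqrt{\log m\log n})$ queries (Nemirovski, 2004; Nesterov, 2005; Rakhlin and Sridharan, 2013; Tsuchiya, 2025). Hadiji et al. (2023) raised the problem of finding the optimal number of queries as a function of both the accuracy and the number of actions.

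The exponent of $\varepsilon$ was determined recently. Karmarkar et al. (2025, 2026) reduced the upper bound to $\varepsilon^{-2/3}\operatorname{polylog}(mn/\varepsilon)$. Kornowski and Shamir (2026) showed that deterministic algorithms need $\Omega(\varepsilon^{-2/3}/\log^{1/3}(mn))$ queries for small $\varepsilon$ in high dimensions. The dependence on the numbers of actions has remained open, since the first of these bounds increases with $m$ and $n$ while the second decreases. In a study of minimax regret, Tsuchiya (2026) obtained a query lower bound that grows with the numbers of actions and improves on the earlier ones in part of the parameter range.

This dependence matters when actions are combinatorial objects, such as paths in a network or plans in a game tree. In such games $\log m$ and $\log n$ can be polynomial in the size of the description, and they can be of very different orders. We are thus led to ask: *how does the optimal number of queries depend jointly on $m$, $n$, and $\varepsilon$?* Appendix A discusses further related work.

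**Table 1.** Numbers of deterministic queries, up to absolute constants, where $M=\log m\le N=\log n$. The lower bounds concern the high-dimensional regime.

| | $n\times n$ games | $m\times n$ games |
|---|---|---|
| ▷ *Upper bounds* | | |
| Freund and Schapire (1999) | $N\varepsilon^{-2}$ | $M\varepsilon^{-2}$ |
| Nemirovski (2004); Nesterov (2005) | $N\varepsilon^{-1}$ | $\sqrt{MN}\,\varepsilon^{-1}$ |
| Karmarkar et al. (2026) | $\varepsilon^{-2/3}\operatorname{polylog}(n/\varepsilon)$ | $\varepsilon^{-2/3}\operatorname{polylog}(n/\varepsilon)$ |
| **This work, Theorem 3** | $N\varepsilon^{-2/3}$ | $M^{1/3}N^{2/3}\varepsilon^{-2/3}$ |
| ▷ *Lower bounds* | | |
| Kornowski and Shamir (2026), small $\varepsilon$ | $N^{-1/3}\varepsilon^{-2/3}$ | $N^{-1/3}\varepsilon^{-2/3}$ |
| **This work, Theorem 8** | $N\varepsilon^{-2/3}$ | $\min\{M\varepsilon^{-2},\,M^{1/3}N^{2/3}\varepsilon^{-2/3}\}$ |

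**Contributions of This Paper.** We answer the question up to absolute constants for deterministic algorithms in the high-dimensional regime. Some restriction on the dimension is necessary, because $m$ queries reveal the whole matrix.

In Section 3, we prove the upper bound. Following Karmarkar et al. (2025), our algorithm maintains a model of $A$, and each trial step either makes progress in the game or improves the model in a weighted Frobenius norm. The difficulty is that the weights must dominate the current strategies, which keep moving. Our new ingredient is to make these weights variables of the proximal step. We replace the simplex by the set of pairs $(x,a)$ with $a\ge x$ and regularize both components by entropy. The usual potential then pays for all growth of the weights, and the resulting analysis loses no logarithmic factor.

In Section 4, we prove the matching lower bound. The hard matrix is a telescoping sum of rank-one matrices, as in Kornowski and Shamir (2026). We replace their Gaussian factors by two deterministic constructions. One gains a factor $\sqrt{\log m}$ from the rows, and the other gains a factor $\log n$ from the columns.

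In Section 5, we derive consequences for last-iterate convergence and dynamic regret. Table 1 compares our query bounds with earlier ones.

## 2 Preliminaries

We write $\Delta_d$ for the probability simplex in $\mathbb R^d$, $\mathbf 1$ for the all-one vector, and $x(i)$ for a coordinate of $x$. Inequalities, maxima, minima, positive parts, square roots, and the product $\circ$ of vectors are coordinatewise. Throughout, $2\le m\le n$, $M=\log m$, and $N=\log n$.

### 2.1 Two-Player Zero-Sum Games and First-Order Queries

**Setup.** The $x$-player chooses $x\in\Delta_m$ to maximize $\langle x,Ay\rangle$, and the $y$-player chooses $y\in\Delta_n$ to minimize it. We denote the value of the game by $\operatorname{val}(A)$. A pair $z=(x,y)$ is an *$\varepsilon$-approximate Nash equilibrium* if
$$\operatorname{Gap}(z)=\max_i\,(Ay)(i)-\min_j\,(A^\top x)(j)\le\varepsilon .$$
The gap is convex and takes values in $[0,2]$. For a matrix $B$, let $F_B(z)=(-By,B^\top x)$. For $u=(p,q)\in\Delta_m\times\Delta_n$, we have
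$$\langle F_A(z),z-u\rangle=\langle p,Ay\rangle-\langle x,Aq\rangle. \tag{1}$$
This expression is linear in $z$, and its maximum over $u$ is $\operatorname{Gap}(z)$. It is nonnegative when $u$ is a Nash equilibrium.

**Query model.** An algorithm knows $m$ and $n$, and a query $z$ returns $F_A(z)$. Only queries are counted, and all other computation is exact. Our algorithms query pairs of strategies, whereas our lower bound allows any $z\in\mathbb R^m\times\mathbb R^n$. Let $\mathcal E(m,n,T)$ be the infimum, over deterministic algorithms with at most $T$ queries, of the worst-case gap of the output. We compare it with
$$\rho(T)=\min\Big\{1,\sqrt{\tfrac MT}\Big\}\cdot\min\Big\{1,\tfrac NT\Big\}=\min\Big\{1,\ \sqrt{\tfrac MT},\ \tfrac{\sqrt M\,N}{T^{3/2}}\Big\}. \tag{2}$$
The middle term is attained by Hedge against best responses, with the regret bound of Cesa-Bianchi and Lugosi (2006, Theorem 2.2).

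**Theorem 1** (Freund and Schapire, 1999). *For every $K\in\mathbb N$, a deterministic algorithm that queries $2K$ pairs of strategies returns a pair with gap at most $\sqrt{2M/K}$.*

### 2.2 Relative Entropy

For vectors $p'\ge0$ and $p>0$, not necessarily normalized, let
$$D(p',p)=\sum_i\Big(p'(i)\log\frac{p'(i)}{p(i)}-p'(i)+p(i)\Big)\ge0 .$$
We use three elementary inequalities, which are verified in Appendix B.

**Lemma 2.** *Let $p,p'\in\Delta_d$ with $p>0$.*

*(a) $\|p'-p\|_1^2\le2D(p',p)$.*

*(b) If $\|h\|_\infty\le1$, then $\langle h,p-p'\rangle-D(p',p)\le\sum_ip(i)h(i)^2$.*

*(c) For $h=\min\{p',2p\}-p$, we have $\sum_ih(i)^2/p(i)+\|(p'-2p)_+\|_1\le4D(p',p)$.*

## 3 Query Upper Bounds

This section proves the following theorem, which holds in every dimension.

**Theorem 3.** *For every $K\in\mathbb N$, Algorithm 1 makes at most $50K$ queries and returns a pair $\bar z$ with*
$$\operatorname{Gap}(\bar z)\le\frac{136\sqrt{MN(M+N)}}{K^{3/2}} .$$
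*Consequently, $\mathcal E(m,n,T)=O(\rho(T))$ for all $T\ge1$.*

### 3.1 Algorithm

**Enlarged domain.** We attach *envelopes* $a\in\mathbb R^m$ and $b\in\mathbb R^n$ to the strategies and work on
$$\mathcal W=\{w=(x,y,a,b):\ x\in\Delta_m,\ y\in\Delta_n,\ a\ge x,\ b\ge y\}.$$
The strategy parts of points $w,w',w^+$ are denoted by $z,z',z^+$, and similarly for other decorations. For a positive $w\in\mathcal W$, define
$$V(w',w)=\frac{D(x',x)+D(a',a)}{M}+\frac{D(y',y)+D(b',b)}{N},$$
$$P_w(g)=\operatorname*{arg\,min}_{w'\in\mathcal W}\ \{\langle g,z'\rangle+V(w',w)\}.$$
A step of size $\lambda$ thus gives the players learning rates $\lambda M$ and $\lambda N$. The same balance underlies the $\sqrt{MN}$ bounds of Nemirovski (2004) and Tsuchiya (2025).

**Lemma 4.** *Let $w\in\mathcal W$ be positive.*

*(a) The point $w'=P_w(g)$ is well defined and positive, with $a'=\max\{a,x'\}$ and $b'=\max\{b,y'\}$. For every $\tilde w\in\mathcal W$,*
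$$\langle g,z'-\tilde z\rangle\le V(\tilde w,w)-V(\tilde w,w')-V(w',w). \tag{3}$$

*(b) For every matrix $B$ and every $\lambda\ge0$, the equation $w'=P_w(\lambda F_B(z'))$ has a unique solution $w(\lambda)$. It is continuous in $\lambda$, and $w(0)=w$.*

The proof is given in Appendix B.

**Model of the payoff matrix.** The algorithm keeps a matrix $B$ and measures its error in the norm
$$\|C\|_{a,b}^2=\sum_{i,j}a(i)\,b(j)\,C(i,j)^2 .$$
The subroutine $\mathrm{Query}(z)$ first obtains $F_A(z)$. It then replaces $B$ by its projection, in the current norm $\|\cdot\|_{a,b}$, onto the set of matrices in $[-1,1]^{m\times n}$ that agree with all answers so far. This set is closed and convex and contains $A$. Hence the new model $B^{\rm new}$ satisfies
$$\|A-B^{\rm new}\|_{a,b}^2\le\|A-B\|_{a,b}^2-\|B^{\rm new}-B\|_{a,b}^2 . \tag{4}$$

The largest step size $\bar\lambda$ is defined by
$$\bar\lambda^2=\frac{K}{1152\,MN(M+N)} . \tag{5}$$

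> **Algorithm 1: Entropic proximal steps with envelopes**
>
> Set $x=a=\mathbf 1/m$, $y=b=\mathbf 1/n$, and $B=0$, and call $\mathrm{Query}(z)$. Repeat the following *trial* until $K$ full trials have been accepted.
>
> 1. If $V(w(\bar\lambda),w)\le1/K$, set $\lambda=\bar\lambda$ and call the trial *full*. Otherwise, take the smallest $\lambda\in(0,\bar\lambda)$ with $V(w(\lambda),w)=1/K$ and call the trial *short*. Put $w'=w(\lambda)$ and $\nu=V(w',w)$.
> 2. Call $\mathrm{Query}(z')$. Using the model $B$ from before this call, set $e=(e_x,e_y)=F_A(z')-F_B(z')$ and
> $$\xi=\lambda^2\Big(M\sum_ix'(i)e_x(i)^2+N\sum_jy'(j)e_y(j)^2\Big).$$
> 3. If $\xi>\nu/2$, *reject* the trial and keep $w$.
> 4. Otherwise, *accept* the trial and do the following.
>    - Record $(\lambda,z')$ and replace $w$ by $w^+=P_w(\lambda F_A(z'))$.
>    - If now $\|a\|_1>2$, *reset* both $x$ and $a$ to $\sqrt{x\circ a}/\|\sqrt{x\circ a}\|_1$. If $\|b\|_1>2$, reset $y$ and $b$ in the same way.
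>    - Call $\mathrm{Query}(z)$ at the new point.
>
> Return the average $\bar z$ of the recorded points $z'$, weighted by their step sizes $\lambda$.

Step 1 uses no query and is well defined by Lemma 4(b). At the start of every trial, $w$ is positive, $\|a\|_1,\|b\|_1\le2$, and $F_B(z)=F_A(z)$. The last property gives $e_x=-(A-B)(y'-y)$ and $e_y=(A-B)^\top(x'-x)$. Since $D(x',x)\le M\nu$ and $D(y',y)\le N\nu$, Lemma 2(a) yields
$$\|e_x\|_\infty^2\le8N\nu,\qquad\|e_y\|_\infty^2\le8M\nu,\qquad\text{where }\nu\le1/K. \tag{6}$$

### 3.2 Accepted Trials

One inequality controls the gap, the number of accepted short trials, and the number of resets.

**Lemma 5.** *After any number of trials, let $R_x$ and $R_y$ be the numbers of resets of the two players. For every $u\in\Delta_m\times\Delta_n$,*
$$\sum_{\text{accepted trials}}\Big(\lambda\langle F_A(z'),z'-u\rangle+\frac\nu2\Big)+\frac{R_x}{4M}+\frac{R_y}{4N}\le4 .$$

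*Proof.* For $u=(p,q)$, let $\hat u=(p,q,p,q)\in\mathcal W$ and $\Phi(w)=V(\hat u,w)$. Then $\Phi\ge0$, and initially $\Phi\le4$.

Consider an accepted trial. Applying (3) to $w^+$ with $\tilde w=\hat u$, and to $w'$ with $\tilde w=w^+$, gives
$$\begin{aligned}
\lambda\langle F_A(z'),z^+-u\rangle&\le\Phi(w)-\Phi(w^+)-V(w^+,w),\\
\lambda\langle F_B(z'),z'-z^+\rangle&\le V(w^+,w)-V(w^+,w')-\nu .
\end{aligned}$$
Adding these inequalities, we obtain
$$\lambda\langle F_A(z'),z'-u\rangle\le\Phi(w)-\Phi(w^+)-\nu+\big[\lambda\langle e,z'-z^+\rangle-V(w^+,w')\big].$$
Dropping the envelope terms of $V(w^+,w')$ bounds the bracket by
$$\frac{\langle\lambda Me_x,x'-x^+\rangle-D(x^+,x')}{M}+\frac{\langle\lambda Ne_y,y'-y^+\rangle-D(y^+,y')}{N}.$$
By (5) and (6), $\|\lambda Me_x\|_\infty\le1$ and $\|\lambda Ne_y\|_\infty\le1$. Lemma 2(b) therefore bounds the last display by $\xi\le\nu/2$. Thus
$$\lambda\langle F_A(z'),z'-u\rangle+\nu/2\le\Phi(w)-\Phi(w^+). \tag{7}$$

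Next, consider a reset of $(x,a)$ to $(\tilde x,\tilde x)$, where $\tilde x=\sqrt{x\circ a}/Z$ and $Z=\|\sqrt{x\circ a}\|_1$. The Cauchy–Schwarz inequality gives $Z^2\le\|a\|_1$. Since $\|a\|_1>2$,
$$D(p,x)+D(p,a)-2D(p,\tilde x)=\|a\|_1-1-2\log Z\ge\|a\|_1-1-\log\|a\|_1\ge1-\log2>\tfrac14 .$$
Hence this reset lowers $\Phi$ by at least $1/(4M)$. Likewise, a reset of $(y,b)$ lowers $\Phi$ by at least $1/(4N)$. Summing these decreases and (7) proves the lemma. ∎

### 3.3 Rejected Trials

We next show that a rejection forces a substantial change of the model.

**Lemma 6.** *In a rejected trial, the call $\mathrm{Query}(z')$ satisfies $\|B^{\rm new}-B\|_{a,b}^2>9(M+N)/K$.*

*Proof.* Let $C=B^{\rm new}-B$ and $\sigma=\|C\|_{a,b}$. The entries of $C$ lie in $[-2,2]$. Since $B^{\rm new}$ agrees with $A$ on both $y$ and $y'$, we have $e_x=-C(y'-y)$.

Write $y'-y=h+k$ with $h=\min\{y',2y\}-y$ and $k=(y'-2y)_+$. By Lemma 2(c),
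$$\sum_j\frac{h(j)^2}{y(j)}\le4N\nu,\qquad\|k\|_1\le4N\nu,\qquad\|(x'-2x)_+\|_1\le4M\nu .$$
Using the Cauchy–Schwarz inequality together with $x\le a$ and $y\le b$, we get
$$\sum_ix(i)\,(Ch)(i)^2\le\Big(\sum_{i,j}x(i)y(j)C(i,j)^2\Big)\sum_j\frac{h(j)^2}{y(j)}\le4\sigma^2N\nu .$$
Also $\|Ck\|_\infty\le8N\nu$, and so $\sum_ix(i)e_x(i)^2\le8\sigma^2N\nu+128N^2\nu^2$. From $x'\le2x+(x'-2x)_+$ and (6), it follows that
$$\sum_ix'(i)e_x(i)^2\le16\sigma^2N\nu+256N^2\nu^2+32MN\nu^2 .$$
The same bound holds for $\sum_jy'(j)e_y(j)^2$ with $M$ and $N$ exchanged. Therefore, by (5) and $\nu\le1/K$,
$$\xi\le\bar\lambda^2MN\big(32\sigma^2\nu+288(M+N)\nu^2\big)\le\Big(\frac{K\sigma^2}{36(M+N)}+\frac14\Big)\nu .$$
In a rejected trial $\xi>\nu/2$. This forces $\nu>0$ and $\sigma^2>9(M+N)/K$. ∎

### 3.4 Proof of Theorem 3

All the counts below hold after any number of trials, so they also prove termination.

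We first apply Lemma 5 with a Nash equilibrium $u$. By (1), every term on its left-hand side is nonnegative. Hence at most $8K$ short trials are accepted, $R_x\le16M$, and $R_y\le16N$. In total, at most $9K$ trials are accepted.

To count rejections, divide the calls of $\mathrm{Query}$ into phases, where the first call after a reset starts a new phase. There are at most $1+16(M+N)\le17(M+N)$ phases. By Lemma 4(a), $a$ and $b$ are nondecreasing within a phase. Consider
$$\Psi=\|A-B\|_{a,b}^2+4\big(4-\|a\|_1\|b\|_1\big).$$
We have $(A-B)(i,j)^2\le4$, and $\|a\|_1\|b\|_1\le4$ at every call. Thus $\Psi\in[0,16]$ before and after every call, and increasing $a$ or $b$ does not increase $\Psi$. By (4), no call increases $\Psi$. By (4) and Lemma 6, each rejection lowers it by more than $9(M+N)/K$. The number of rejections is therefore at most
$$16\cdot17(M+N)\cdot\frac{K}{9(M+N)}<31K .$$
The algorithm makes at most $1+2\cdot9K+31K\le50K$ queries.

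Finally, the recorded step sizes sum to at least $K\bar\lambda$. Maximizing over $u$ in Lemma 5 and using (1), we obtain
$$\operatorname{Gap}(\bar z)\le\frac4{K\bar\lambda}\le\frac{136\sqrt{MN(M+N)}}{K^{3/2}} .$$
For $T\ge50$, taking $K=\lfloor T/50\rfloor$ gives a gap of $O(\sqrt M\,N/T^{3/2})$. Combining this with Theorem 1 and $\operatorname{Gap}\le2$ yields $\mathcal E(m,n,T)=O(\rho(T))$. For $T<50$, the claim holds because $\rho(T)$ is bounded below by an absolute constant. ∎

## 4 Query Lower Bounds

We prove the lower bound in a stronger model. The algorithm works in $T$ rounds and submits a batch of queries in each round, with at most $Q\ge T$ queries in total. The sequential model corresponds to $Q=T$.

**Theorem 7.** *Let $1\le T\le Q$, $m>20Q$, and $n>3QT$, and define*
$$\gamma=\frac18\min\Big\{1,\sqrt{\frac{\log(m/(20Q))}{T}}\Big\}\cdot\min\Big\{1,\frac{\log(n/(3QT))}{T}\Big\}.$$
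*For every deterministic algorithm with $T$ rounds and at most $Q$ queries, there is a matrix $A\in[-1,1]^{m\times n}$ on which its output has gap at least $\gamma$. If the algorithm instead outputs an estimate of $\operatorname{val}(A)$, its error is at least $\gamma/2$ on some such matrix.*

Theorems 3 and 7 give the following characterization. The calculation is in Appendix C.

**Theorem 8.** *(a) Fix $\theta\in(0,1)$. For all sufficiently large $m$, all $n\ge m$, and $1\le T\le\min\{m,\sqrt n\}^\theta$, we have $\mathcal E(m,n,T)=\Theta(\rho(T))$, with constants depending only on $\theta$.*

*(b) There is an absolute constant $\varepsilon_0>0$ such that, for $n\ge m$ and $m^{-1/3}\le\varepsilon\le\varepsilon_0$, the optimal number of deterministic queries for finding an $\varepsilon$-approximate Nash equilibrium is*
$$\Theta\Big(\min\Big\{\frac{\log m}{\varepsilon^2},\ \frac{(\log m)^{1/3}(\log n)^{2/3}}{\varepsilon^{2/3}}\Big\}\Big).$$

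The two terms in (b) meet at $\varepsilon=\sqrt{M/N}$. Hedge against best responses is optimal above this accuracy, and Algorithm 1 is optimal below it. The classical bound $\sqrt{MN}/\varepsilon$ is of the optimal order only near the meeting point. Moreover, the lower bound in (a) is unchanged if the $T$ rounds contain $\min\{m,\sqrt n\}^\theta$ queries in total. This much parallelism therefore improves the gap by at most a constant factor.

### 4.1 Proof of Theorem 7

We construct $A=\frac12\sum_{t=1}^{T+1}c_tr_t^\top$ by adding one term in each round. Both factors are chosen as vertices of polytopes. We use the following standard fact, familiar from the method of Beck and Fiala (1981): if a nonempty polytope is the intersection of a box with $k$ hyperplanes, then each of its vertices has at most $k$ coordinates strictly between their bounds.

The first lemma constructs the vectors $r_t$. Each round uses up about a $\delta$ fraction of the remaining columns, so an unused column survives for about $(\log n)/\delta$ rounds.

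**Lemma 9.** *Let $\delta\in(0,1/2]$ satisfy $\exp(2\delta T)\le n/(3QT)$. Suppose that subspaces $Y_1\subseteq\dots\subseteq Y_T\subseteq\mathbb R^n$ of dimension at most $Q$ are revealed adaptively. One can choose $r_t$ after seeing $Y_t$, and then choose $r_{T+1}$, so that:*

*(i) $r_{t'}\perp Y_t$ whenever $t'>t$;*

*(ii) $\sum_{t=1}^{T+1}r_t=\delta\mathbf 1$;*

*(iii) $\sum_{t=1}^{T+1}|r_t(j)|\le2$ for every $j$;*

*(iv) $r_1(j^*)=\dots=r_T(j^*)=0$ for some $j^*$.*

*Proof.* Let $s_0=\mathbf 1$. Given $s_{t-1}\in[0,1]^n$, let $U_{t-1}=\{j:s_{t-1}(j)=1\}$, and choose a vertex $g_t$ of
$$\Big\{g:\ 0\le g\le s_{t-1},\quad\delta s_{t-1}-g\perp Y_t,\quad\sum_{j\in U_{t-1}}g(j)=\delta|U_{t-1}|\Big\}.$$
This polytope is nonempty because it contains $\delta s_{t-1}$. Set $s_t=s_{t-1}-g_t$ and $v_t=\delta s_{t-1}-g_t$. With $v_0=\delta\mathbf 1$ and $v_{T+1}=0$, define $r_t=v_{t-1}-v_t$.

Property (i) holds because $v_{t'}\perp Y_t$ for all $t'\ge t$, and (ii) follows by telescoping. Putting $g_0=0$, we can write
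$$r_t=g_t-(1-\delta)g_{t-1}\quad(1\le t\le T),\qquad r_{T+1}=\delta s_T-(1-\delta)g_T . \tag{8}$$
Since $s_T+\sum_{t=1}^Tg_t=\mathbf 1$ and all these vectors are nonnegative, (iii) follows.

Within $U_{t-1}$, at most $\delta|U_{t-1}|$ coordinates of $g_t$ equal $1$, and at most $Q+1$ lie in $(0,1)$. Hence $|U_t|\ge(1-\delta)|U_{t-1}|-2Q$. Using $1-\delta\ge\exp(-2\delta)$, we obtain
$$|U_T|\ge n\exp(-2\delta T)-2QT\ge QT>0 .$$
Any $j^*\in U_T$ has $g_t(j^*)=0$ for all $t\le T$, and so (8) gives (iv). ∎

The second lemma constructs the vectors $c_t$. To exploit the cancellation in (ii), we need one strategy that has exactly the same inner product with all of them.

**Lemma 10.** *Let $\alpha\in(0,1/2]$ satisfy $\exp(4\alpha^2T)\le m/(20Q)$. Suppose that subspaces $X_1\subseteq\dots\subseteq X_{T+1}\subseteq\mathbb R^m$ of dimension at most $Q+1$ are revealed adaptively. After seeing $X_t$, one can choose $c_t\in[-1,1]^m$ with $c_t\perp X_t$, so that some $\pi\in\Delta_m$ satisfies $\langle\pi,c_t\rangle=\alpha$ for all $t\le T+1$.*

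*Proof.* Starting from $\pi_0=\mathbf 1/m$, we maintain $\pi_t\in\Delta_m$ such that
$$\langle\pi_t,c_\ell\rangle=\alpha\quad(1\le\ell\le t),\qquad\|\pi_t\|_2^2\le(1+4\alpha^2)^t/m . \tag{9}$$
At step $t\le T+1$, let $c_t$ be a vertex of the set of vectors in $[-1,1]^m$ that are orthogonal to
$$X_t,\qquad\pi_{t-1},\qquad\pi_{t-1}\circ\pi_{t-1},\qquad\pi_{t-1}\circ c_\ell\quad(\ell<t).$$
This set contains $0$ and is defined by at most $Q+T+3\le5Q$ equations. Thus all but at most $5Q$ coordinates of $c_t$ are $\pm1$.

By (9), $\|\pi_{t-1}\|_2^2\le\exp(4\alpha^2T)/m\le1/(20Q)$. By the Cauchy–Schwarz inequality, the exceptional coordinates have mass at most $1/2$ under $\pi_{t-1}$. It follows that $\mu=\langle\pi_{t-1},c_t\circ c_t\rangle\ge1/2$. Define
$$\kappa=\alpha/\mu\le2\alpha\le1,\qquad\pi_t=\pi_{t-1}\circ(\mathbf 1+\kappa c_t).$$
The vector $\pi_t$ is nonnegative. Since $c_t\perp\pi_{t-1}$, it sums to one and satisfies $\langle\pi_t,c_t\rangle=\kappa\mu=\alpha$. Since $c_t\perp\pi_{t-1}\circ c_\ell$, we have $\langle\pi_t,c_\ell\rangle=\alpha$ for $\ell<t$. Since $c_t\perp\pi_{t-1}\circ\pi_{t-1}$, we have $\|\pi_t\|_2^2\le(1+\kappa^2)\|\pi_{t-1}\|_2^2$. This proves (9), and we take $\pi=\pi_{T+1}$. ∎

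*Proof of Theorem 7.* Choose
$$\alpha=\frac12\min\Big\{1,\sqrt{\frac{\log(m/(20Q))}T}\Big\},\qquad\delta=\frac12\min\Big\{1,\frac{\log(n/(3QT))}T\Big\}.$$
These values satisfy the assumptions of Lemmas 9 and 10, and $\gamma=\alpha\delta/2$.

For $t\le T$, let $X_t$ and $Y_t$ be the spans of the $x$- and $y$-components of the queries in rounds $1,\dots,t$. In round $t$, choose $r_t$ and $c_t$ by the two lemmas, and answer the queries according to
$$A_t=\frac12\sum_{\ell=1}^tc_\ell r_\ell^\top .$$
When the algorithm outputs $(\hat x,\hat y)$, set $X_{T+1}=X_T+\operatorname{span}\{\hat x\}$. If it outputs a number, set $X_{T+1}=X_T$. Then choose $r_{T+1}$ and $c_{T+1}$, and define $A_{T+1}$ by the same formula.

By (iii), every $A_t$ has entries in $[-1,1]$. For $\ell>t$, we have $c_\ell\perp X_t$ and $r_\ell\perp Y_t$. Hence all answers are correct for both $A_T$ and $A_{T+1}$, and the algorithm produces the same output on these two matrices.

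By (iv), column $j^*$ of $A_T$ is zero, and so $\operatorname{val}(A_T)\le0$. On the other hand, (ii) and Lemma 10 give
$$A_{T+1}^\top\pi=\frac\alpha2\sum_{t=1}^{T+1}r_t=\gamma\mathbf 1,$$
and so $\operatorname{val}(A_{T+1})\ge\gamma$. Any estimate of the value therefore has error at least $\gamma/2$ on one of the two matrices.

For the equilibrium problem, $c_{T+1}\perp\hat x$ implies $(A_{T+1}^\top\hat x)(j^*)=(A_T^\top\hat x)(j^*)=0$. We also have $\max_i(A_{T+1}\hat y)(i)\ge\langle\pi,A_{T+1}\hat y\rangle=\gamma$. Thus the gap of $(\hat x,\hat y)$ on $A_{T+1}$ is at least $\gamma$. ∎

## 5 Dynamic Regret Bounds

Suppose now that the players play $z_t=(x_t,y_t)$ in round $t$ and that both of them observe $F_A(z_t)$. A player's dynamic regret is the total payoff lost relative to a best response in each round. Both dynamic regrets are nonnegative, and their sum is $\sum_{t\le T}\operatorname{Gap}(z_t)$.

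**Theorem 11.** *With shared feedback, there is a deterministic dynamic such that $\operatorname{Gap}(z_t)=O(\rho(t))$ in every round $t$. Consequently,*
$$\sum_{t=1}^\infty\operatorname{Gap}(z_t)=O\big(\sqrt{\log m\log n}\big).$$
*If $m$ is sufficiently large and $\log n\le\sqrt m$, this sum is of the optimal order among deterministic dynamics.*

The proof is in Appendix D. Averaged optimistic Hedge has dynamic regret $O(\sqrt{\log m\log n}\,\log T)$ (Cai et al., 2025; Tsuchiya, 2025). Theorem 11 removes the factor $\log T$, but it uses shared feedback, which that dynamic does not need. Its optimality claim uses Theorem 7 only at $T\approx\log n$, and we do not claim this regret lower bound as new; see Tsuchiya (2026). The main new content of Theorem 7 lies in the range $T\gg\log n$.

## 6 Conclusion and Future Work

We determined, up to absolute constants, the deterministic first-order query complexity of approximate Nash equilibria in high-dimensional zero-sum games. The two players' numbers of actions enter with different exponents, and polynomially many parallel queries do not reduce the number of rounds by more than a constant factor.

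Three questions remain. First, our lower bound chooses the matrix in response to the queries, so it does not determine the logarithmic factors for randomized algorithms. Second, it requires $T$ to be below roughly $\min\{m,\sqrt n\}$, and it leaves open the exact transition to the regime in which reading the whole matrix is optimal. Third, Algorithm 1 solves convex programs over $m\times n$ matrices between queries. It would be useful to attain the same bound with nearly linear work per query.

## Appendix A. Additional Related Work

Several parts of Algorithm 1 come from earlier work. Charging failed steps to a Frobenius potential in local norms is the "smooth until proven guilty" technique of Karmarkar et al. (2025). They also require each step either to have the largest size or to move far. Karmarkar et al. (2026) control the change of the local norms with a prox multi-point method, at a polylogarithmic cost. Our envelopes replace that component. The relative error test and the correction step follow hybrid proximal extragradient methods (Solodov and Svaiter, 1999; Monteiro and Svaiter, 2010) and mirror prox (Nemirovski, 2004).

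Bounding the total movement through the nonnegativity of the sum of regrets, as in Section 3.4, appears in Anagnostides et al. (2022). Tsuchiya (2025) uses this argument with learning rates tuned to both numbers of actions. Running maxima of weights have been used for a different purpose in tracking the best expert (Cesa-Bianchi et al., 2012).

Among lower bounds, Klein and Young (2015) proved a bound of the form $\varepsilon^{-2}\log m$ for Dantzig–Wolfe-type methods. Hadiji et al. (2023) gave a bound for general first-order queries that is logarithmic in $1/\varepsilon$. Wu and Fang (2026) study lower bounds for randomized algorithms in the same query model. Diakonikolas and Kornowski (2026) treat packing and covering linear programs.

## Appendix B. Omitted Details from Sections 2 and 3

*Proof of Lemma 2.* Part (a) is Pinsker's inequality.

For (b), maximize the left-hand side over all $p'\ge0$. The maximizer is $p'(i)=p(i)\exp(-h(i))$, and the maximum is $\sum_ip(i)(\exp(-h(i))-1+h(i))$. The claim follows from $\exp(s)-1-s\le s^2$ for $|s|\le1$.

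For (c), write $D(p',p)=\sum_ip(i)\varphi(p'(i)/p(i))$ with $\varphi(r)=r\log r-r+1$. We have $\varphi(1)=\varphi'(1)=0$ and $\varphi''\ge1/2$ on $(0,2]$, so $\varphi(r)\ge(r-1)^2/4$ on $[0,2]$. For $r\ge2$, convexity gives $\varphi(r)\ge1/4+(r-2)\log2$. Hence $4\varphi(r)\ge(\min\{r,2\}-1)^2+(r-2)_+$ for all $r\ge0$. Multiplying by $p(i)$ and summing proves (c). ∎

*Proof of Lemma 4.* (a) For fixed $x'$, the unique minimizer of $D(a',a)$ subject to $a'\ge x'$ is $a'=\max\{a,x'\}$, and similarly for $b'$. After eliminating $a'$ and $b'$, the objective is $\langle g,z'\rangle+G(x')+H(y')$, where
$$G(x')=\frac{D(x',x)+D(\max\{a,x'\},a)}M,\qquad H(y')=\frac{D(y',y)+D(\max\{b,y'\},b)}N .$$
Both functions are continuous and strictly convex on their simplices, so the minimizer exists and is unique. It is positive, since at a point with a zero coordinate the directional derivative toward $w$ is $-\infty$.

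The function $V$ is the Bregman divergence of a weighted negative entropy $\psi$. First-order optimality on $\mathcal W$ therefore gives
$$\langle g,z'-\tilde z\rangle\le\langle\nabla\psi(w')-\nabla\psi(w),\tilde w-w'\rangle=V(\tilde w,w)-V(\tilde w,w')-V(w',w).$$

(b) The equation says that $(x',y')$ is a saddle point of $\lambda\langle x',By'\rangle-G(x')+H(y')$ on $\Delta_m\times\Delta_n$, with $a'$ and $b'$ as in (a). This function is continuous, strictly concave in $x'$, and strictly convex in $y'$, so it has exactly one saddle point. If $\lambda_k\to\lambda$, every limit point of the corresponding saddle points is a saddle point for $\lambda$. Compactness and uniqueness then give continuity. Finally, $w(0)=w$ because $w$ minimizes $V(\cdot,w)$. ∎

## Appendix C. Omitted Details from Section 4

*Proof of Theorem 8.* (a) The upper bound is Theorem 3. For sufficiently large $m$, the assumption on $T$ gives
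$$\log\frac m{20T}\ge(1-\theta)M-\log20\ge\frac{1-\theta}2M,\qquad\log\frac n{3T^2}\ge(1-\theta)N-\log3\ge\frac{1-\theta}2N .$$
Theorem 7 with $Q=T$ then yields $\mathcal E(m,n,T)\ge\frac18\big(\frac{1-\theta}2\big)^{3/2}\rho(T)$.

(b) Let $\tau=\min\{M\varepsilon^{-2},M^{1/3}N^{2/3}\varepsilon^{-2/3}\}$. For $L\ge1$ and $T\ge L\tau$, equation (2) gives $\rho(T)\le\varepsilon/\sqrt L$. By Theorem 3, $O(\tau)$ queries suffice.

For the lower bound, let $c\in(0,1)$ be the lower-bound constant in (a) for $\theta=3/4$. Since $m\ge\varepsilon_0^{-3}$, choosing $\varepsilon_0<c$ small enough makes $m$ as large as needed. From $\varepsilon\ge m^{-1/3}$, we obtain
$$\tau\le\min\{Mm^{2/3},\,Nn^{2/9}\}\le\min\{m,\sqrt n\}^{3/4}.$$
Thus (a) applies to every $1\le T\le c^2\tau/4$, and it gives $\mathcal E(m,n,T)\ge c\min\{1,2\varepsilon/c\}>\varepsilon$. ∎

## Appendix D. Omitted Details from Section 5

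*Proof of Theorem 11.* Epoch $k\ge0$ consists of the rounds $2^k\le t<2^{k+1}$. It starts with a pair $\bar z_k$, where $\bar z_0$ and $\bar z_1$ are uniform. In the first round of the epoch, the players play $\bar z_k$. For $k\ge1$, they use the remaining rounds to simulate an algorithm with $2^k-1$ queries and gap $O(\rho(2^k))$, as provided by Theorem 3. Its output is $\bar z_{k+1}$. They play $\bar z_k$ in any unused round.

To simulate a query $z\in\Delta_m\times\Delta_n$, they play $z_t=(1-\beta)\bar z_k+\beta z$ with $\beta=\rho(2^k)$. As in Cai et al. (2025), linearity lets them recover the desired feedback:
$$F_A(z)=\frac{F_A(z_t)-(1-\beta)F_A(\bar z_k)}\beta .$$
By convexity, $\operatorname{Gap}(z_t)\le\operatorname{Gap}(\bar z_k)+2\beta$. This is $O(\rho(t))$, because $\rho$ is nonincreasing and $\rho(2s)\ge\rho(s)/3$. Moreover,
$$\sum_{t\ge1}\rho(t)\le\int_0^N\sqrt{M/s}\;ds+\int_N^\infty\sqrt M\,Ns^{-3/2}\,ds=4\sqrt{MN}.$$

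For optimality, let $T=\lceil N\rceil$ and fix any deterministic dynamic. The average of its first $T$ plays is the output of an algorithm with $T$ queries. By Theorem 8(a) with $\theta=3/4$, this average has gap $\Omega(\sqrt{M/N})$ on some matrix. By convexity of the gap, $\sum_{t\le T}\operatorname{Gap}(z_t)=\Omega(\sqrt{MN})$ on that matrix. ∎
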